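# A Short Proof That Distribution-free Halfspace Testing Is (Almost) as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Patel [5] proved that a distribution-free tester for halfspaces over $\{\pm1\}^n$ with $k$ samples needs $\exp(\tilde\Omega(\sqrt{n/k}))$ queries, for $n^{.99}\le k\le O(n/\log^3 n)$. Their argument combines a lower bound for support size estimation, random matrix theory, and an analysis of conditioned Gaussian slabs.

We give an elementary proof based on lines in a randomly colored grid. Its only outside ingredients are Hoeffding's inequality and the standard count of linearly separable labelings. It yields the stronger bound $2^{\Omega(n/k)}$ in the larger range $n^{2/3}\le k\le n/(1200\log n)$. The same approach improves their sample lower bound over $\mathbb R^n$ from $\Omega(n/\log n)$ to the optimal $\Omega(n)$.

## 1 Introduction

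A halfspace, or linear threshold function (LTF), is the sign of an affine function. Halfspaces in $n$ dimensions have VC dimension $n+1$, so learning one to constant accuracy takes $\Theta(n)$ samples [14]. One might hope that it is much cheaper merely to check whether a function is a halfspace.

The distribution-free testing model of Goldreich, Goldwasser and Ron [9] makes this question precise. A tester draws samples from an unknown distribution $\mathcal D$ and queries an unknown function $f$ wherever it likes. It must decide whether $f$ is a halfspace or is far, under $\mathcal D$, from all halfspaces. Proper learning gives a tester with $O(n)$ samples [9]. When $\mathcal D$ is known to be uniform or Gaussian, constantly many queries suffice [12].

For arbitrary $\mathcal D$, lower bounds of $\tilde\Omega(n^{1/5})$ and $\tilde\Omega(n^{1/3})$ were obtained by Glasner and Servedio [8] and by Chen and Xie [6]. For testers that see labeled samples but cannot query, Blais, Ferreira Pinto Jr. and Harms [2] proved a bound of $\Omega(n/\log n)$. Chen, Ferreira Pinto Jr., Harms, Patel and Servedio [4] recently raised this to $\Omega(n)$ by a short argument. For testers with queries, the nearly linear bound is due to Chen and Patel [5], and theirs is the only earlier proof we know of.

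**Our contribution.** We reprove both theorems of [5] in stronger form. Throughout, testers may be adaptive and have two-sided error, the distance parameter is $1/8$, and $n$ is sufficiently large.

**Theorem 1.1.** *A distribution-free tester for halfspaces over $\mathbb R^n$ that makes finitely many queries must draw at least $\lfloor n/2\rfloor$ samples.*

The main theorem concerns the hypercube.

**Theorem 1.2.** *Let $k$ be an integer with $n^{2/3}\le k\le n/(1200\log n)$. A distribution-free tester for halfspaces over $\{\pm1\}^n$ that draws at most $k$ samples must make at least $\frac1{16}\cdot 2^{n/(1200k)}$ queries.*

This implies [5, Theorem 1.2], which gives $\exp(\tilde\Omega(\sqrt{n/k}))$ queries for $n^{.99}\le k\le O(n/\log^3 n)$. Taking the largest allowed $k$ also shows that every tester uses $\Omega(n/\log n)$ samples and queries in total.

### 1.1 Proof Overview

The proof in [5] has three parts. A public hyperplane selects a pseudorandom subset of the cube, whose properties are derived from theorems on random sign matrices. A secret Gaussian slab, conditioned on how many of those points it contains, hides the support of $\mathcal D$. Finally, an instance of support size distinction is embedded in the slab, and the lower bound of Wu and Yang [15] is applied.

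We keep their plan of a public restriction followed by a secret test that few points pass, but replace all three parts.

*Hiding the labels.* Consider $\mathrm{sgn}(y-\theta(x))$, with samples placed next to the threshold $y=\theta(x)$. This is a halfspace when $\theta(x)=w^Tx$. It is far from halfspaces when independent random bits are added to $\theta$ at sufficiently many points $x$. Yet on a few linearly independent points, the added bits can be absorbed into a random $w$. This is a variant of the "lock and key" construction and shifting argument of [4]; see also [7] for a related bound on testing linearity. To handle queries, we must stop the tester from evaluating $\theta$ at new points.

*The public restriction.* We let $x$ encode a line across a grid with $d=\Theta(n/k)$ columns and $\Theta(k)$ rows. Being a line means that the second differences of the heights vanish. These are linear equations, so a halfspace can enforce them, and the tester gains nothing by splicing samples together. Two lines share at most one cell. A union bound then shows that every line has $d/2$ cells missed by all the other sampled lines.

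*The secret test.* We give each cell a secret random color, and require $x$ to state the colors along its line. A halfspace can check this too. To get useful information about an unsampled line, the tester must now guess $d/2$ random bits. Moreover, each sampled line has a cell of its own, whose weight can absorb that line's added bit. Thus one property of lines handles both the queries and the samples.

The colors act as a signature on each sample. Signing examples to neutralize queries is an idea of Angluin and Kharitonov [1], and authenticating a message with a subset of many small secrets appears in [3, 13]. Our encoding of lines is an integer, degree-one version of the Kautz–Singleton code [11]. The covering properties of random codewords of that code were studied by Inan, Kairouz, Wootters and Özgür [10]. We use no theorem from these papers.

Section 3 illustrates the first idea over $\mathbb R^n$. Section 4 proves the main theorem and does not depend on Section 3.

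## 2 Preliminaries

**Notation.** Logarithms are in base 2, and $[t]=\{1,\dots,t\}$. We set $\mathrm{sgn}(t)=1$ for $t\ge0$ and $\mathrm{sgn}(t)=-1$ otherwise. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $k$.

**Distribution-free testing.** A function $f$ is *$\epsilon$-far from halfspaces under $\mathcal D$* if $\Pr_{x\sim\mathcal D}[f(x)\ne g(x)]\ge\epsilon$ for every halfspace $g$.

**Definition 2.1.** *A distribution-free tester for halfspaces is a randomized algorithm with query access to $f$ and access to independent labeled samples $(x,f(x))$, $x\sim\mathcal D$. For every pair $(f,\mathcal D)$, its acceptance probability is at least $2/3$ if $f$ is a halfspace, and at most $1/3$ if $f$ is $1/8$-far from halfspaces under $\mathcal D$.*

Supplying labels for free only strengthens a lower bound. We may assume that a tester with a budget of $k$ samples draws all $k$ at the start. We write $\rho$ for its internal randomness.

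We need two standard facts, both proved in Appendix A. Versions of both are used in [5]. For affine functions $A_1,\dots,A_t$, let $\mathrm{lex}(A_1,\dots,A_t)$ map $x$ to the sign of the first nonzero value among $A_1(x),\dots,A_t(x)$, or to $1$ if all vanish.

**Lemma 2.1.** *Over $\mathbb R^n$, the function $\mathrm{lex}(A_1,\dots,A_t)$ is a pointwise limit of a sequence of halfspaces. On any finite set it agrees with a halfspace.*

**Lemma 2.2.** *Give independent uniform signs to $m\ge100(n+1)$ distinct points of $\mathbb R^n$. With probability at least $1-e^{-m/16}$, every halfspace mislabels at least $m/4$ of them.*

## 3 Warm-Up: Testing Halfspaces over $\mathbb R^n$

Over the reals, a random hyperplane is enough to hide the support. We take this device, and the extension of labels to sparse linear combinations, from [5, Section 3].

### 3.1 Preparation

Write points as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $k=\lfloor n/2\rfloor-1$ and $m=100(n+1)$, and let $R>0$ be a parameter. Suppose for a contradiction that $\mathsf{ALG}$ is a tester that draws $k$ samples and makes finitely many queries.

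Draw a uniform unit vector $r\in\mathbb R^{n-1}$, and then independent standard Gaussian vectors $q^1,\dots,q^m$ in $r^\perp$. Independently draw $w\sim\mathcal N(0,R^2I_{n-1})$. Let $\xi\in\{0,1\}^m$ be zero in the *yes case*, and independent and uniform in the *no case*.

If $x=\sum_i\alpha_iq^i$ with at most $k$ nonzero coefficients, put
$$\theta(x)=w^Tx+\sum_i\alpha_i\xi_i.$$
For all other $x$, put $\theta(x)=w^Tx$. Since $2k\le n-2$, almost surely any $2k$ of the $q^i$ are linearly independent. Hence such a representation of $x$ is unique, and $\theta$ is well defined. Let
$$f(x,y)=\begin{cases}\mathrm{sgn}(r^Tx)&\text{if } r^Tx\ne0,\\ \mathrm{sgn}(y-\theta(x))&\text{if } r^Tx=0.\end{cases}$$
A sample from $\mathcal D$ is $(q^i,\theta(q^i)-\beta)$ for a uniform pair $(i,\beta)\in[m]\times\{0,1\}$. Its label is $\mathrm{sgn}(-\beta)$.

**Lemma 3.1.** *For every $R$, $\mathsf{ALG}$ accepts with probability at least $2/3$ in the yes case and at most $1/3+e^{-m/16}$ in the no case.*

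*Proof.* In the yes case $f=\mathrm{lex}(r^Tx,\ y-w^Tx)$, which is a pointwise limit of halfspaces $f_1,f_2,\dots$. For fixed sample points and $\rho$, the run on $f$ reads finitely many values, so it coincides with the run on $f_j$ for all large $j$. Each $(f_j,\mathcal D)$ is accepted with probability at least $2/3$. By bounded convergence, so is $(f,\mathcal D)$.

In the no case, fix everything except $\xi$. The $m$ points $(q^i,w^Tq^i)$ each have mass $1/(2m)$, whatever $\xi$ is. Their labels $\mathrm{sgn}(-\xi_i)$ are independent and uniform. By Lemma 2.2, $f$ is $1/8$-far from halfspaces except with probability $e^{-m/16}$. ∎

### 3.2 The Hidden Hyperplane Lemma

Let $(i_1,\beta_1),\dots,(i_k,\beta_k)$ be the pairs that generate the samples, and let $S=\mathrm{span}(q^{i_1},\dots,q^{i_k})$.

**Lemma 3.2.** *In both cases, almost surely $\mathsf{ALG}$ queries no point $(x,y)$ with $x\in r^\perp\setminus S$.*

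*Proof.* Condition on $w,\xi,\rho$, the pairs $(i_t,\beta_t)$ and the vectors $q^{i_t}$. This fixes the labeled samples, so $\mathsf{ALG}$ becomes a binary decision tree with countably many nodes. By rotational symmetry, $r$ is conditionally uniform on the unit sphere of $S^\perp$. Thus $r^Tx=0$ has probability zero for each fixed $x\notin S$. Take a union bound over the nodes. ∎

### 3.3 The Lower Bound for $\mathbb R^n$

*Proof of Theorem 1.1.* Let the *view* consist of $r$, all the $q^i$, the pairs $(i_t,\beta_t)$, the values $\theta(q^{i_t})$, and $\rho$. Since $\theta$ is linear on $S$, the view determines $f(x,y)$ whenever $x\notin r^\perp\setminus S$. It also determines the samples. By Lemma 3.2, the output of $\mathsf{ALG}$ is almost surely a function of the view, and this function is the same in both cases.

Fix all the randomness of the no case except $w$. The distinct sampled vectors are linearly independent, so some $\Delta$, not depending on $w$ or $R$, satisfies $\Delta^Tq^{i_t}=\xi_{i_t}$ for all $t$. The no view generated by $w$ equals the yes view generated by $w+\Delta$.

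The total variation distance between $w$ and $w+\Delta$ tends to zero as $R\to\infty$. Averaging and using bounded convergence, so does the distance between the yes and no views. For large $R$ this contradicts Lemma 3.1. ∎

## 4 Testing Halfspaces over the Hypercube with Few Samples

We work over $\{0,1\}^n$, which is affinely equivalent to $\{\pm1\}^n$. For $k$ as in Theorem 1.2, set
$$p=100k,\qquad d=\left\lfloor\frac{n}{6p}\right\rfloor,\qquad m=p\left\lfloor \frac pd\right\rfloor.$$
The two bounds on $k$ give $\log n\le d\le n^{1/3}\le p$. Also $m\ge p^2/(2d)\ge5000n\ge100(n+1)$.

### 4.1 The Restricting Equations

Let $G=[d]\times[2p]$. We call $(j,u)\in G$ the *cell* in column $j$ at height $u$. A *line* is a subset of $G$ of the form
$$L_{a,b}=\{(j,\,a+bj):j\in[d]\},\qquad a,b\in\mathbb Z.$$
Any two cells of a line determine it. So distinct lines share at most one cell, and there are at most $(2p)^2\le n^2$ lines.

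Samples will come from the family
$$\mathcal L=\{L_{a,b}:1\le a\le p,\ 1\le b\le p/d\},$$
which consists of $m$ lines. A cell and a slope determine the intercept, so each cell lies on at most a $1/p$ fraction of $\mathcal L$.

**Definition 4.1.** *A sequence of lines $L_1,\dots,L_k$ is* spread *if every line $L$ has at least $d/2$ cells outside $\bigcup_{i:\,L_i\ne L}L_i$.*

Here $L$ ranges over all lines, including the $L_i$ and those outside $\mathcal L$.

**Lemma 4.1.** *Independent uniform lines $L_1,\dots,L_k\in\mathcal L$ are spread with probability $1-o(1)$.*

*Proof.* Fix a line $L$ and let $t=\lceil d/2\rceil$. Suppose the condition fails for $L$. Each $L_i\neq L$ covers at most one cell of $L$, so some $t$ cells of $L$ lie on lines $L_i$ with $t$ distinct indices, one index per cell.

There are at most $2^d$ choices for the cells and $k^t$ for their indices. By independence, each choice is realized with probability at most $p^{-t}$. The failure probability for $L$ is therefore at most
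$$2^d(k/p)^t\le 2^d\cdot 100^{-d/2}=5^{-d}.$$
Summing over $L$ gives at most $n^2\,5^{-\log n}=o(1)$. ∎

We now encode lines in the cube. Reserve two coordinates $x_{c,0},x_{c,1}$ for each cell $c$. The remaining $n-4pd\ge2pd$ coordinates form the *counter*, and $y(x)$ denotes their sum.

For a line $L$ and a coloring $\tau:L\to\{0,1\}$, say that $x$ *encodes* $(L,\tau)$ if
$$x_{c,\sigma}=1\iff c\in L\text{ and }\sigma=\tau(c).$$
The counter is unrestricted. Let $H\subseteq\{0,1\}^n$ be the set of points that encode a colored line.

**Lemma 4.2.** *$H$ is the common zero set in $\{0,1\}^n$ of affine functions $A_1,\dots,A_{2d-2}$.*

*Proof.* Put $h_j(x)=\sum_{u,\sigma}u\,x_{(j,u),\sigma}$, and take the equations
$$\sum_{u,\sigma}x_{(j,u),\sigma}=1\quad(1\le j\le d),\qquad h_{j-1}(x)-2h_j(x)+h_{j+1}(x)=0\quad(1<j<d).$$
The first group says that $x$ selects exactly one colored cell in each column. The height of the selected cell in column $j$ is then $h_j(x)$. The second group says that these heights form an arithmetic progression. ∎

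### 4.2 The Hidden Coloring

Draw the following objects independently:

1. a uniform coloring $\chi:G\to\{0,1\}$;
2. uniform weights $w:G\to[p]$;
3. a bit $\xi(L)$ for every line $L$. These bits are all zero in the *yes case*, and independent and uniform in the *no case*.

Write $w(L)=\sum_{c\in L}w(c)$ and $\theta(L)=w(L)+\xi(L)$. Define
$$f(x)=\begin{cases}\mathrm{lex}(A_1,\dots,A_{2d-2})(x)&\text{if }x\notin H,\\ -1&\text{if $x$ encodes $(L,\tau)$ with }\tau\ne\chi|_L,\\ \mathrm{sgn}\big(y(x)-\theta(L)\big)&\text{if $x$ encodes }(L,\chi|_L).\end{cases}$$

For an integer $0\le t\le 2pd$, let $P(L,t)$ be the point that encodes $(L,\chi|_L)$ and whose counter consists of $t$ ones followed by zeros. A sample from $\mathcal D$ is
$$P\big(L,\ \theta(L)-\beta\big)\qquad\text{for a uniform pair }(L,\beta)\in\mathcal L\times\{0,1\}.$$
This is well defined because $1\le\theta(L)\le pd+1$. The label of the sample is $\mathrm{sgn}(-\beta)$.

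**Lemma 4.3.** *In the yes case $f$ is a halfspace. In the no case, with probability $1-o(1)$, it is $1/8$-far from halfspaces under $\mathcal D$.*

*Proof.* Consider the linear functions
$$B(x)=-\sum_{c\in G}x_{c,\,1-\chi(c)},\qquad C(x)=y(x)-\sum_{c\in G}w(c)\,(x_{c,0}+x_{c,1}).$$
If $x$ encodes $(L,\tau)$, then $-B(x)$ counts the cells of $L$ where $\tau$ and $\chi$ differ, and $C(x)=y(x)-w(L)$. So in the yes case $f=\mathrm{lex}(A_1,\dots,A_{2d-2},B,C)$, which is a halfspace on the cube by Lemma 2.1.

In the no case, fix $\chi$ and $w$, and consider the $m$ distinct points $P(L,w(L))$ with $L\in\mathcal L$. They do not depend on $\xi$. Each has mass $1/(2m)$, since it is generated by the pair $(L,\xi(L))$. Their labels $\mathrm{sgn}(-\xi(L))$ are independent and uniform. By Lemma 2.2, with probability $1-o(1)$ every halfspace errs on mass at least $(m/4)/(2m)=1/8$. ∎

### 4.3 Proof of the Main Theorem

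Let $\mathsf{ALG}$ be a tester with $k$ samples and at most $Q$ queries. Let $(L_1,\beta_1),\dots,(L_k,\beta_k)$ be the pairs that generate its samples, and put $U=\bigcup_iL_i$. Define the *view*
$$V=\Big(\big(L_i,\beta_i,\theta(L_i)\big)_{i\in[k]},\ \chi|_U,\ \rho\Big).$$

Call $x$ a *forgery* if it encodes $(L,\chi|_L)$ for some line $L\notin\{L_1,\dots,L_k\}$. Let $g$ equal $-1$ on forgeries and agree with $f$ elsewhere. Then $V$ determines $g$:

- outside $H$, the function $g$ is fixed in advance;
- on encodings of a sampled line $L_i$, it depends only on $\chi|_{L_i}$ and $\theta(L_i)$;
- on encodings of any other line, it is $-1$.

The view also determines the labeled samples. The *simulated run* gives $\mathsf{ALG}$ these samples and answers its queries using $g$. This whole run is a function of $V$, and the function is the same in the yes and no cases.

**Lemma 4.4 (Hidden Coloring Lemma).** *In each case, the real and simulated runs differ with probability at most $Q\,2^{-d/2}+o(1)$.*

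*Proof.* The runs coincide unless the simulated run queries a forgery. Condition on a view whose lines are spread. All queries of the simulated run are now fixed. The colors outside $U$ remain independent and uniform, because $\chi$ is independent of $w,\xi,\rho$ and the pairs $(L_i,\beta_i)$.

A query can be a forgery only if it encodes some $(L,\tau)$ with $L$ unsampled. Such a line has at least $d/2$ cells outside $U$, so $\tau=\chi|_L$ has probability at most $2^{-d/2}$. A union bound over the queries, together with Lemma 4.1, completes the proof. ∎

**Lemma 4.5.** *The total variation distance between the yes view and the no view is at most $1/100+o(1)$.*

*Proof.* Fix $\chi$, $\rho$ and the pairs $(L_i,\beta_i)$, which have the same joint distribution in both cases. By Lemma 4.1 we may assume that the lines are spread, at a cost of $o(1)$. Also fix the bits $\xi$ of the no case. It remains to compare
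$$\big(w(L_i)\big)_{i\in[k]}\qquad\text{and}\qquad\big(w(L_i)+\xi(L_i)\big)_{i\in[k]}$$
for uniform $w:G\to[p]$.

For each distinct sampled line $L$, choose a cell $c_L\in L$ that lies on no other sampled line. Set $\Delta(c_L)=\xi(L)$, and let $\Delta$ vanish on all other cells. Then
$$(w+\Delta)(L_i)=w(L_i)+\xi(L_i)\qquad\text{for all }i.$$
So the distance between the two vectors above is at most the distance between $w$ and $w+\Delta$.

Adding $1$ to a uniform element of $[p]$ changes its distribution by $1/p$ in total variation. The weights are independent and at most $k$ of them are shifted, so the distance is at most $k/p=1/100$. Averaging over the fixed choices proves the lemma. ∎

*Proof of Theorem 1.2.* By Lemma 4.3, the acceptance probabilities of the real run in the two cases differ by at least $1/3-o(1)$. By Lemma 4.5, those of the simulated run differ by at most $1/100+o(1)$. Applying Lemma 4.4 once in each case gives
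$$\frac13\le\frac1{100}+2Q\,2^{-d/2}+o(1).$$
For large $n$ this forces $Q\ge2^{d/2}/8$. Since $d\ge n/(600k)-1$, we conclude that $Q\ge\frac1{16}\cdot2^{n/(1200k)}$. ∎

## References

[1] D. Angluin and M. Kharitonov. When won't membership queries help? In *STOC*, pages 444–454, 1991.

[2] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *STOC*, pages 504–517, 2021.

[3] R. Canetti, J. Garay, G. Itkis, D. Micciancio, M. Naor, and B. Pinkas. Multicast security: a taxonomy and some efficient constructions. In *INFOCOM*, 1999.

[4] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[5] X. Chen and S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. In *SODA*, 2022.

[6] X. Chen and J. Xie. Tight bounds for the distribution-free testing of monotone conjunctions. In *SODA*, pages 54–71, 2016.

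[7] N. Fleming and Y. Yoshida. Distribution-free testing of linear functions on $\mathbb R^n$. arXiv:1909.03391, 2019.

[8] D. Glasner and R. A. Servedio. Distribution-free testing lower bound for basic Boolean functions. *Theory of Computing*, 5:191–216, 2009.

[9] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[10] H. A. Inan, P. Kairouz, M. Wootters, and A. Özgür. On the optimality of the Kautz-Singleton construction in probabilistic group testing. arXiv:1808.01457, 2018.

[11] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

[12] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. A. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39(5):2004–2047, 2010.

[13] L. Reyzin and N. Reyzin. Better than BiBa: short one-time signatures with fast signing and verifying. In *ACISP*, 2002.

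[14] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[15] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2):857–883, 2019.

## A Missing Proofs

*Proof of Lemma 2.1.* Consider the halfspaces $f_j(x)=\mathrm{sgn}\big(\sum_{i=1}^t j^{-i}A_i(x)\big)$. For fixed $x$ and all large $j$, the first nonzero term determines the sign of the sum. If all terms vanish, then $f_j(x)=1$. Hence $f_j(x)=\mathrm{lex}(A_1,\dots,A_t)(x)$ for all large $j$. On a finite set, a single $j$ works for every point. ∎

*Proof of Lemma 2.2.* Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By the Sauer–Shelah lemma (see [14]), the number of labelings they induce on $m$ points is at most
$$\left(\frac{em}{n+1}\right)^{n+1}\le(100e)^{m/100}\le e^{m/16}.$$
The first inequality holds because $u\mapsto(em/u)^u$ is increasing on $(0,m]$. By Hoeffding's inequality, a fixed labeling differs from the random one in fewer than $m/4$ places with probability at most $e^{-m/8}$. A union bound gives failure probability at most $e^{-m/16}$. ∎
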